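# The Exact Batch Size for Non-convex Optimization in Less Than One Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method VCSG of Bi and Gunn seeks to save gradient evaluations in two ways. It sizes its batch with the finite-population correction $1-p$, where $p$ is the fraction of the data read, and it biases the batch gradient. We determine the best accuracy of any algorithm, including the leading constant, when gradient noise dominates the cost. In mean square, the correction $1-p$ is exact and linear shrinkage is the optimal bias. At confidence $1-\delta$, with $Q\approx pn$ evaluations and gradient variance $S$, the optimal squared gradient norm is $(2+o(1))\,\kappa(p)S\log(1/\delta)/Q$ for an explicit function $\kappa$. We prove that $\kappa(p)=1-p$ if and only if $p\le(3-\sqrt3)/2\approx0.634$. Beyond this threshold no algorithm attains the classical correction, and $\kappa(p)$ vanishes only logarithmically as $p\to1$. A nonlinear biased estimator attains $\kappa$ in every dimension.

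## 1 Introduction

We consider the finite sum

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

whose components are $L$-smooth and may be non-convex. The goal is a point with $\|\nabla f(x)\|^2\le\epsilon$. Let $\Delta$ bound the initial gap and $S$ the variance of the component gradients. Cost is counted in calls to the following oracle.

**Definition 1.1** ([2]). One call to the incremental first-order oracle (IFO) at $(i,x)$ reveals $f_i(x)$ and $\nabla f_i(x)$.

SVRG solves this problem with $O(n+n^{2/3}L\Delta/\epsilon)$ calls [3]. SCSG [4] replaces $n$ by a batch size $B\asymp\min\{n,S/\epsilon\}$. Recursive estimators [5, 6, 7] lower the cost to

$$O\big(B+\sqrt B\,L\Delta/\epsilon\big). \tag{2}$$

Arjevani et al. [8] prove a matching lower bound for streaming data under mean-squared smoothness. Peng, Tang and Jia [9] prove $\Omega(n+\sqrt n L\Delta/\epsilon)$ for individually smooth components with no variance constraint. These results leave the constants undetermined.

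Bi and Gunn [1] use finer information. Following [10], they combine the variance of sampling without replacement with Samuelson's inequality, and obtain batch sizes of the form $nS/(S+\text{tolerance})$. Their tolerance depends on a weight $\lambda$ that also controls the bias of the estimator. Whether a rule of this form is optimal is a question about leading constants. We do not rely on the convergence rates stated in [1].

The closest sharp results concern mean estimation. The sample mean of a finite population with bounded variance is minimax in mean square [11]. Tail bounds with a finite-population correction are known for bounded populations [12]. For independent scalar samples with only a variance bound, Catoni [13] obtained the optimal squared error $(2+o(1))S\log(1/\delta)/Q$. Later work treats unknown variance [14] and vectors with an operator-norm covariance bound [15]. We know of no sharp counterpart for finite populations, or for (1).

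This leaves three questions. Is the finite-population batch rule optimal among all algorithms? What is the best bias? Does the rule survive when the guarantee must hold with high probability? Our contributions answer them as follows.

- We find the optimal mean-square accuracy and the optimal weight $\lambda$ for a single snapshot (Theorem 3.1).
- We find the optimal high-confidence accuracy (Theorem 3.3). This is our main result. Its lower bound covers all randomized IFO algorithms, including those with random stopping.
- We show that the classical correction is attainable at high confidence exactly up to the fraction $(3-\sqrt3)/2$ (Theorem 3.4). The plain batch mean is suboptimal at every fraction other than $1/2$ (Proposition 3.5).

The lower bounds hold for every value of $L\Delta$. The matching upper bounds require the descent cost, which is the second term of (2), to be negligible. Under the Polyak–Łojasiewicz condition this requirement can be dropped (Section 4).

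**Table 1.** Optimal squared error from $Q$ calls, where $p=Q/n$ and $\ell=\log(1/\delta)$. The last two rows assume that noise dominates the cost.

| Result | Problem | Criterion | Leading term |
|---|---|---|---|
| [11] | scalar mean, finite population | mean square | $(1-p)S/Q$ |
| [13] | scalar mean, independent samples | confidence $1-\delta$ | $2S\ell/Q$ |
| Theorem 3.1 | (1), any dimension | mean square | $\big(\frac1{2L\Delta}+\frac{Q}{(1-p)S}\big)^{-1}$ |
| Theorem 3.3 | (1), any dimension | confidence $1-\delta$ | $\min\{2L\Delta,\ 2\kappa(p)S\ell/Q\}$ |

## 2 Preliminaries

Norms are Euclidean, and $\nabla f_I$ is the average gradient over a batch $I$.

**Definition 2.1.** The class $\mathcal F(n,L,\Delta,S)$ consists of the sums (1), in any dimension, for which every $\nabla f_i$ is $L$-Lipschitz and

$$f(0)-\inf f\le\Delta,\qquad \sup_x\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le S .$$

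An algorithm knows these parameters and may randomize. Its indices, query points and output $\hat x$ may depend arbitrarily on earlier replies.

**Definition 2.2.** Consider algorithms making at most $Q$ calls. Let $\mathcal E_{\rm ms}(Q)$ be the infimum of the $\epsilon$ for which one of them guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ throughout $\mathcal F$. Define $\mathcal E_\delta(Q)$ in the same way for the guarantee $\mathbb P(\|\nabla f(\hat x)\|^2>\epsilon)\le\delta$.

Smoothness gives $\|\nabla f(0)\|^2\le2L\Delta$, so both quantities are at most $2L\Delta$. The average of $B$ component gradients drawn without replacement has variance at most $V_B$, where

$$V_B=\frac{S(n-B)}{B(n-1)},\qquad R_B=\Big(\frac1{2L\Delta}+\frac1{V_B}\Big)^{-1}=\frac{2L\Delta S(n-B)}{2L\Delta(n-1)B+S(n-B)} .$$

The last expression defines $R_B$ on all of $[0,n]$.

For $p\in(0,1)$, put $q=1-p$ and $\rho=q/p$, and define

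$$\phi_p(u)=\operatorname{arsinh}(\rho\sinh u),\qquad \Lambda_p(u)=\log\Big(q\cosh u+\sqrt{p^2+q^2\sinh^2u}\Big),$$

$$c(p)=\sup_{u>0}\frac{\Lambda_p(u)}{u^2},\qquad \kappa(p)=2p\,c(p),\qquad \kappa(0)=1. \tag{3}$$

Throughout, $\ell=\log(1/\delta)$. Limits are taken along sequences in which all problem parameters may vary, and $\sim$ means that the ratio tends to one.

## 3 Variance controlled batches with optimal biased estimation

We first treat a linear weight, then a nonlinear estimator, and then compare the resulting batch sizes. Proofs are in the appendices.

### 3.1 Weighted estimator on mean-square analysis

**Theorem 3.1.** Let $1\le Q<n$. For all positive integers $B,M$ with $B+2M^2\le Q$,

$$R_Q\ \le\ \mathcal E_{\rm ms}(Q)\ \le\ R_B+\frac{4L\Delta}{M}.$$

Hence $\mathcal E_{\rm ms}(Q)\sim R_Q$ whenever $Q\to\infty$, $Q/n\to p\in[0,1)$ and $L\Delta=o(S/\sqrt Q)$. If $2L\Delta(n-1)\ge S$, the lower bound also holds when $Q$ bounds only the expected number of calls.

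In particular, mean-square accuracy $\epsilon<2L\Delta$ requires

$$Q\ge\frac{nS}{S+(n-1)\epsilon'},\qquad\text{where}\quad \frac1{\epsilon'}=\frac1\epsilon-\frac1{2L\Delta}. \tag{4}$$

The entire benefit of bias is the replacement of $\epsilon$ by $\epsilon'$.

The upper bound multiplies the batch gradient by $w=2L\Delta/(2L\Delta+V_B)$, the classical shrinkage for a mean in a ball [16]. After division by $1-\lambda$, the biased estimator of [1] has this form with $w=\lambda/(1-\lambda)$. The optimal weight is therefore

$$\lambda^*=\frac{2L\Delta}{4L\Delta+V_B}<\frac12 .$$

With this weight, their estimator attains the same upper bound using $B+2M^3$ calls.

### 3.2 Nonlinear biased estimator on one-snapshot analysis

Let $z_1,\dots,z_n\in\mathbb R^d$ have mean $\mu$, and let $m$ be a rough estimate of $\mu$. Put each index in $I$ independently with probability $p$. Write $\Phi_p(u)=\phi_p(\|u\|)u/\|u\|$, with $\Phi_p(0)=0$, and define

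$$\hat\mu=m+\frac1n\sum_{i\in I}\Big[(z_i-m)+\frac1s\,\Phi_p\big(s(z_i-m)\big)\Big]. \tag{5}$$

The first term in the bracket records an observed value. The second predicts the unread values. A small deviation receives total weight about $1/p$, while a very large one receives weight about one.

This separation follows Chambers [17]. Choosing an influence function through exponential moments is Catoni's idea [13], and radial versions appear in [18]. What is specific here is the function $\phi_p$, which makes the hyperbolic sine of each error term exactly centered.

**Theorem 3.2.** Suppose $\frac1n\sum_i\|z_i-m\|^2\le S'$, and take $s^2=\log(2/\delta)/(c(p)nS')$. In every dimension, with probability at least $1-\delta$,

$$\|\hat\mu-\mu\|^2\le\frac{4c(p)S'\log(2/\delta)}n=\frac{2\kappa(p)S'\log(2/\delta)}{pn}.$$

### 3.3 Convergence analysis at high confidence

An error $e$ in the snapshot gradient tilts the objective to $f(x)+\langle e,x\rangle$, which may be unbounded below. Algorithm 1 adds a small quadratic regularizer and then takes the normalized steps of SPIDER [6]. The regularizer lets it stop at a point whose gradient is barely larger than the bound on $e$.

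**Algorithm 1** (parameter $0<\gamma<1/4$).

1. Set $\ell'=\log(8/\delta)$, $p'=(1-2\gamma)Q/n$, $S'=(1+\gamma)S$ and $r^2=4c(p')S'\ell'/n$. If $r^2\ge2L\Delta$, return $0$.
2. Compute a rough estimate $m$ of $\nabla f(0)$ by Lemma A.3, using $\lceil8\ell'\rceil$ groups of size $\lceil36/\gamma\rceil$.
3. Draw a fresh batch $I$ with inclusion probability $p'$. If $|I|>(1-\gamma)Q$, return $0$. Otherwise let $v_0$ be the estimate (5) for $z_i=\nabla f_i(0)$, with parameters $p',S',\delta/4$.
4. Set $x_0=0$, $\nu=\gamma r^2/\Delta$, $M=\lceil4L\Delta/(\gamma^3r^2)\rceil$ and $b=\lceil2M\ell'\rceil$.
5. For $t=0,\dots,M-1$, return $x_t$ if $\|v_t\|\le2\gamma r$. Otherwise draw a batch $J$ of $b$ independent uniform indices and set
$$x_{t+1}=x_t-\frac{\gamma r}{2L}\frac{v_t}{\|v_t\|},\qquad v_{t+1}=v_t+\nabla f_J(x_{t+1})-\nabla f_J(x_t)+\nu(x_{t+1}-x_t).$$
6. Return $x_M$.

**Theorem 3.3.** Suppose $Q/n\to p\in[0,1)$, $\ell\to\infty$ and $\ell/Q\to0$. Then

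$$\mathcal E_\delta(Q)\ge(1-o(1))\min\Big\{2L\Delta,\ \frac{2\kappa(p)S\ell}{Q}\Big\}.$$

This holds even on one-dimensional quadratics, and even when $Q$ bounds only the expected number of calls. If also $L\Delta=o(S\sqrt{\ell/Q})$, then

$$\mathcal E_\delta(Q)\sim\min\Big\{2L\Delta,\ \frac{2\kappa(p)S\ell}{Q}\Big\}.$$

### 3.4 Two regimes of the batch size

Put $p^*=(3-\sqrt3)/2$. For $p\in(0,1)\setminus\{1/2\}$, put $\bar\kappa(p)=\dfrac{q-p}{2p\log(q/p)}$.

**Theorem 3.4.**

1. We have $\kappa(p)=1-p$ for $p\le p^*$, and $\kappa(p)>1-p$ for $p>p^*$.
2. The function $c$ is continuous and strictly decreasing on $(0,1)$.
3. For $p\in(0,1)\setminus\{1/2\}$, we have $\dfrac{p}{2\log(1/q)}\le\kappa(p)<\bar\kappa(p)$. In particular, $\kappa(p)\sim\dfrac1{2\log(1/q)}$ as $p\to1$.

The unbiased batch mean pays at least the larger constant $\bar\kappa$.

**Proposition 3.5.** Suppose $Q/n\to p\in(0,1)\setminus\{1/2\}$, $\ell\to\infty$ and $\ell/n\to0$. There are scalar populations of variance at most $S$ on which the mean of a uniform $Q$-subset has squared error at least $(2-o(1))\bar\kappa(p)S\ell/Q$ with probability greater than $\delta$.

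Inverting Theorem 3.3 gives the high-confidence batch rule.

**Corollary 3.6.** Fix $a>0$ and let $\epsilon=aS\ell/n$. Suppose $\ell\to\infty$, $\ell/n\to0$ and $\epsilon\le L\Delta=o(S\sqrt{\ell/n})$. Let $Q^*$ be the least budget that achieves accuracy $\epsilon$ with probability $1-\delta$. Then $Q^*/n\to p_a$, the unique solution of $4c(p_a)=a$.

- If $a\ge2/\sqrt3$, then $p_a=2/(2+a)$. Equivalently, $Q^*\sim\dfrac{nS}{S+n\epsilon/(2\ell)}$.
- If $a<2/\sqrt3$, then $p_a>2/(2+a)$. Moreover $1-p_a\le e^{-1/a}$, and $\log(1-p_a)\sim-1/a$ as $a\to0$.

## 4 Application

For Polyak–Łojasiewicz objectives, a cheap warm start makes the gap small. The exact constants then hold with all problem parameters fixed.

**Corollary 4.1.** Fix $L,\Delta,S>0$ and $0<\omega\le L$. Restrict $\mathcal F$ to objectives satisfying $\|\nabla f\|^2\ge2\omega(f-\inf f)$. If $Q/n\to p\in[0,1)$, $\ell\to\infty$ and $\ell/Q\to0$, then

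$$\mathcal E_{\rm ms}(Q)\sim\frac{(1-p)S}{Q},\qquad \mathcal E_\delta(Q)\sim\frac{2\kappa(p)S\ell}{Q}.$$

Table 2 shows the size of the effect.

**Table 2.** Correction factors. The intervals come from Theorem 3.4(3).

| Fraction read $p$ | 0.01 | 0.1 | 0.9 | 0.99 |
|---|---|---|---|---|
| Classical, $1-p$ | 0.99 | 0.9 | 0.1 | 0.01 |
| Optimal, $\kappa(p)$ | 0.99 | 0.9 | [0.195, 0.203] | [0.107, 0.108] |
| Batch mean, $\bar\kappa(p)$ (rounded) | 10.7 | 1.82 | 0.202 | 0.108 |

For small batches, the biased estimator improves greatly on the batch mean. For large batches, the classical correction is far too optimistic. At $a=0.1$ it predicts that about $4.8\%$ of the data can be skipped, whereas Corollary 3.6 allows less than $0.005\%$.

## 5 Discussion

We have determined how far finite-population batch rules and biased snapshots can be improved when noise dominates the cost. In mean square the limit is (4). At high confidence the rule keeps its form up to about $63.4\%$ of the data and then fails for every algorithm.

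The obstruction consists of $O(\ell)$ components with gradients of order $\sqrt{nS/\ell}$. Samuelson's inequality permits deviations as large as $\sqrt{(n-1)S}$, so it cannot exclude them.

Two questions remain open. Estimator (5) needs a bound on $S$, and we do not know whether this can be avoided as in [14]. We also do not determine the constant when the two terms of (2) are comparable.

## Appendix A Technical lemmas

The first two lemmas are quoted. The third is the standard median-of-means argument [21].

**Lemma A.1** (Pinelis [19, Theorem 3.5]). Let $(Y_k)$ be a martingale in $\mathbb R^d$ with $Y_0=0$ and at most $N$ increments, each of norm at most $\sigma$. Then $\mathbb P(\max_k\|Y_k\|\ge t)\le2e^{-t^2/(2N\sigma^2)}$.

**Lemma A.2** (Kearns–Saul inequality [20]). For $p\in(0,1)\setminus\{1/2\}$ and $t\in\mathbb R$,

$$\log(pe^{qt}+qe^{-pt})\le\frac{q-p}{4\log(q/p)}\,t^2 .$$

**Lemma A.3.** Let a distribution on $\mathbb R^d$ have mean $\mu$ and variance at most $S$. From $k=\lceil8t\rceil$ groups of $b$ independent samples, one can compute $m$ such that $\|m-\mu\|^2\le36S/b$ with probability at least $1-e^{-t}$.

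*Proof.* Put $h=2\sqrt{S/b}$. By Chebyshev's inequality, each group mean is within $h$ of $\mu$ with probability at least $3/4$. By Hoeffding's inequality, a strict majority are, except with probability $e^{-k/8}$.

Choose a group mean $m$ that is within $2h$ of a strict majority of the group means. On the preceding event such an $m$ exists. The two majorities intersect, so $\|m-\mu\|\le3h$. ∎

The next lemma uses the potential $\cosh\|\cdot\|$, as in [19]. Write $\operatorname{Sh}(x)=\sinh(\|x\|)x/\|x\|$, with $\operatorname{Sh}(0)=0$.

**Lemma A.4.** For all $x,y\in\mathbb R^d$,

$$\cosh\|x+y\|\le\cosh\|x\|\cosh\|y\|+\langle\operatorname{Sh}(x),\operatorname{Sh}(y)\rangle .$$

*Proof.* We may assume $x,y\ne0$. Let $t$ be the cosine of their angle. Then

$$\|x+y\|^2=\tfrac{1+t}2(\|x\|+\|y\|)^2+\tfrac{1-t}2(\|x\|-\|y\|)^2 .$$

The function $v\mapsto\cosh\sqrt v$ is convex on $[0,\infty)$, since its power series has nonnegative coefficients. Apply convexity and the addition formula for $\cosh$. ∎

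**Lemma A.5.** For $u>0$, write $\phi=\phi_p(u)$ and $\Lambda=\Lambda_p(u)$. Then

$$p\sinh\phi=q\sinh u,\qquad e^\Lambda=p\cosh\phi+q\cosh u=pe^{\pm\phi}+qe^{\mp u}, \tag{6}$$

$$\Lambda_p'(u)=\tanh\phi=\frac{\rho}{\sqrt{\rho^2+\sinh^{-2}u}}. \tag{7}$$

*Proof.* The first two equalities of (6) restate the definitions, and the third follows from them. Differentiating the first gives $p\phi'\cosh\phi=q\cosh u$. Hence

$$(e^\Lambda)'=p\phi'\sinh\phi+q\sinh u=\tanh\phi\,(q\cosh u+p\cosh\phi).$$

Substituting $\sinh\phi=\rho\sinh u$ gives (7). ∎

### Proof of Theorem 3.4

We have $\Lambda_p(0)=0$. By (7), the ratio $\Lambda_p(u)/u^2$ tends to $\rho/2$ as $u\to0$ and to $0$ as $u\to\infty$.

*Part 1.* By (7), $\Lambda_p'(u)\le\rho u$ if and only if $u^{-2}-\sinh^{-2}u\le\rho^2$. Write

$$F(u)=\frac{\sinh^2u}{u^2}=\sum_{k\ge0}a_ku^{2k},\qquad a_k=\frac{2^{2k+1}}{(2k+2)!}.$$

Here $a_0=1$, $a_1=1/3$ and $a_{k+1}\le a_k/3$. Therefore

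$$u^{-2}-\sinh^{-2}u=\frac{F(u)-1}{u^2F(u)}\le\frac13,$$

with limit $1/3$ at zero.

If $\rho^2\ge1/3$, integration gives $c(p)=\rho/2$, so $\kappa(p)=q$. If $\rho^2<1/3$, then $\Lambda_p'(u)>\rho u$ near zero. In that case $c(p)>\rho/2$, and the supremum in (3) is attained at some $u>0$. Finally, $\rho^2\ge1/3$ is equivalent to $p\le p^*$.

*Part 2.* Expression (7) is strictly increasing in $\rho$, and its ratio to $\rho$ is decreasing. For $p_1<p_2$ this gives

$$c(p_2)\le c(p_1)\le(\rho_1/\rho_2)\,c(p_2),$$

which proves continuity. The first inequality is strict by the explicit formula if $p_2\le p^*$, and by attainment of the supremum otherwise.

*Part 3.* We have $e^{\Lambda_p(u)}\ge qe^u$. Taking $u=2\log(1/q)$ gives the lower bound.

For the upper bound, fix $u>0$ and let $G_\pm(\psi)=\log(pe^{\pm\psi}+qe^{\mp u})$. One of these functions is strictly increasing and the other is strictly decreasing. By (6), both equal $\Lambda_p(u)$ at $\psi=\phi_p(u)$. Since $\rho\ne1$ and $\sinh(t)/t$ is strictly increasing for $t>0$, we have $\phi_p(u)\ne\rho u$. Lemma A.2 with $t=\pm u/p$ now gives

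$$\Lambda_p(u)<\max_\pm G_\pm(\rho u)\le\frac{\bar\kappa(p)}{2p}u^2 .$$

For $p>p^*$, apply this at a maximizer in (3). For $p\le p^*$, the logarithmic mean inequality gives $(q-p)/\log(q/p)>\sqrt{pq}\ge2pq$, so $\bar\kappa(p)>q=\kappa(p)$. ∎

## Appendix B One-snapshot analysis

### B.1 Upper bound: proof of Theorem 3.2

Put $u_i=s(z_i-m)$. Let $X_i=\Phi_p(u_i)$ if $i\in I$, and $X_i=-u_i$ otherwise. These vectors are independent, and

$$ns(\hat\mu-\mu)=\sum_iX_i .$$

By (6), $\mathbb E\operatorname{Sh}(X_i)=0$ and $\mathbb E\cosh\|X_i\|=e^{\Lambda_p(\|u_i\|)}$. Applying Lemma A.4 to one summand at a time yields

$$\mathbb E\cosh\Big\|\sum_iX_i\Big\|\le\exp\sum_i\Lambda_p(\|u_i\|)\le e^{c(p)s^2nS'}=\frac2\delta .$$

Since $\cosh t\ge e^t/2$, Markov's inequality shows that $\|\sum_iX_i\|>2\log(2/\delta)$ has probability at most $\delta$. Divide by $ns$ and square. ∎

### B.2 Lower bounds

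Rare large values are a standard obstruction in mean estimation [13, 22]. To get the exact constant we use both signs, in proportions dictated by (6).

Let $\mathrm{KL}(\alpha\|p)$ denote binary relative entropy, and let $(n)_k$ be the falling factorial. Suppose $Q/n\to p\in(0,1)$, $k\to\infty$ and $k=o(n)$. A uniform $Q$-subset meets a fixed $k$-set in a prescribed $j$-subset with probability

$$\frac{(Q)_j(n-Q)_{k-j}}{(n)_k}=p^jq^{k-j}e^{o(k)}. \tag{8}$$

**Lemma B.1.** Suppose $Q/n\to p\in(0,1)$, $\ell\to\infty$ and $\ell/n\to0$. Fix $u>0$ and $\gamma\in(0,1)$. There are three lists $Z_+,Z_-,Z_0$ of $n$ real numbers, with mean squares at most $S$ and respective means $\mu,-\mu,0$, where $\mu>0$ and

$$\mu^2\ge(1-\gamma-o(1))\,\frac{4\Lambda_p(u)}{u^2}\,\frac{S\ell}n .$$

For large $n$ they have the following property. Let a randomized procedure adaptively read entries of a uniformly permuted list and output $\hat x\in\mathbb R$. If on $Z_0$ it stops within $Q$ reads with probability at least $\gamma/2$, then

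$$\mathbb P_{Z_+}(\hat x\ge0)>\delta\qquad\text{or}\qquad\mathbb P_{Z_-}(\hat x\le0)>\delta .$$

> *Proof sketch.* Each of $Z_+$ and $Z_-$ produces a sample typical of $Z_0$ with probability much larger than $\delta$. On such a sample the procedure often stops without knowing the sign of the mean.

*Proof.* **The lists.** Write $\phi=\phi_p(u)$, $\Lambda=\Lambda_p(u)$, $\tau=\tanh\phi$ and $D=u\tau-\Lambda$. By (7), $\Lambda_p'$ is strictly increasing, so $D>0$. Define

$$\pi_\pm=\frac{1\pm\tau}2=\frac{e^{\pm\phi}}{2\cosh\phi},\qquad \alpha_\pm=pe^{\mp\phi-\Lambda}.$$

By (6), $1-\alpha_\pm=qe^{\pm u-\Lambda}$, so $\alpha_\pm\in(0,1)$. Also

$$\beta:=\pi_+\alpha_+=\pi_-\alpha_-=\frac{pe^{-\Lambda}}{2\cosh\phi}\le\frac p2 .$$

Put $K=(1-\gamma)\ell/D$, $A=\sqrt{nS/K}$ and $k_\pm=\lfloor\pi_\pm K\rfloor$. The list $Z_+$ has $k_+$ entries equal to $A$ and $k_-$ equal to $-A$. The list $Z_-$ is its negative. The list $Z_0$ has $\lfloor\beta K/p\rfloor$ entries equal to each of $A$ and $-A$. All other entries are zero.

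Each list has at most $K$ nonzero entries, so its mean square is at most $S$. The mean of $Z_+$ satisfies

$$\mu^2\sim\frac{SK\tau^2}n=(1-\gamma)\frac{\tau^2}D\frac{S\ell}n .$$

The stated bound on $\mu^2$ follows from $u^2\tau^2=(D+\Lambda)^2\ge4D\Lambda$.

**What the procedure sees.** Truncate or pad the run so that exactly $Q$ distinct entries are read. Whichever indices are chosen, the values form an ordered sample without replacement, independent of the random seed. Let $j_+$ and $j_-$ count the values $A$ and $-A$ in this sample. Conditional on these counts, every ordering is equally likely. Hence the conditional law of the run is the same for every list that can produce the counts.

Under $Z_0$, each count has mean $(\beta+o(1))K$ and variance at most $K$. Both counts are therefore within $K^{2/3}$ of their means with probability tending to one. So there is a pair of counts $j_\pm=(\beta+o(1))K$ conditional on which the procedure stops within $Q$ reads with probability at least $\gamma/4$.

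Fix this pair. Conditional on it, either stopping with $\hat x\ge0$ or stopping with $\hat x\le0$ has probability at least $\gamma/8$.

**The probability of the counts.** Under $Z_+$, the fixed pair has probability $\binom{k_+}{j_+}\binom{k_-}{j_-}$ times (8), with $k=k_++k_-$ and $j=j_++j_-$. By Stirling's formula, its logarithm is

$$-K\sum_\pm\pi_\pm\mathrm{KL}(\alpha_\pm\|p)+o(K).$$

The same expression holds under $Z_-$, because $j_+-j_-=o(K)$. The formulas for $\alpha_\pm$ and $1-\alpha_\pm$ give

$$\mathrm{KL}(\alpha_\pm\|p)=\pm u-\Lambda\mp\alpha_\pm(u+\phi).$$

In the weighted sum the last terms cancel, since $\pi_+\alpha_+=\pi_-\alpha_-$. What remains is $u\tau-\Lambda=D$.

The pair thus has probability $e^{-KD+o(K)}=\delta^{1-\gamma+o(1)}$ under both lists. Eventually $(\gamma/8)\,\delta^{1-\gamma+o(1)}>\delta$, which proves the lemma. ∎

### Proof of Proposition 3.5

Fix $\gamma\in(0,1)$, and note that $\mathrm{KL}(q\|p)=(q-p)\log(q/p)>0$. Take $k=\lfloor(1-\gamma)\ell/\mathrm{KL}(q\|p)\rfloor$ entries equal to $A=\sqrt{nS/k}$, and let the rest be zero.

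By (8) and Stirling's formula, the batch contains exactly $\lfloor qk\rfloor$ nonzero entries with probability $\delta^{1-\gamma+o(1)}>\delta$. Its squared error is then

$$A^2\Big(\frac{\lfloor qk\rfloor}Q-\frac kn\Big)^2\sim\frac{nSk(q-p)^2}{Q^2}\sim(1-\gamma)\frac{2\bar\kappa(p)S\ell}Q .$$

Let $\gamma\to0$ sufficiently slowly. ∎

## Appendix C Convergence analysis for smooth objectives

### Proof of Theorem 3.1

**Lower bound.** In $\mathbb R^n$, with standard basis $\mathbf e_i$, put

$$\mu=\sqrt{2L\Delta/n}\;\mathbf 1,\qquad z_i=\mu+\sqrt{\tfrac{nS}{n-1}}\,\big(\mathbf e_i-\tfrac1n\mathbf 1\big).$$

For a Haar-random orthogonal matrix $U$, let $f_i(x)=\frac L2\|x\|^2+\langle Uz_i,x\rangle$. This sum has gap $\Delta$, variance $S$ and gradient $Lx+U\mu$.

Let $I$ have size $k$ with $0<k<n$, and let $\bar z_I$ be the average of the $z_i$ over $I$. The vector $\bar z_I-\mu$ is orthogonal to $\mu$ and has squared norm $V_k$. Define

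$$y_I=\mu-\frac{2L\Delta}{2L\Delta+V_k}\,\bar z_I,\qquad y_\emptyset=\mu .$$

By symmetry, $\langle y_I,z_i\rangle$ is the same for all $i\in I$, so it equals $\langle y_I,\bar z_I\rangle=0$. Moreover $\|y_I\|^2=\langle y_I,\mu\rangle=R_k$. The reflection $P_I$ in the hyperplane $y_I^\perp$ therefore fixes every $z_i$ with $i\in I$ and sends $\mu$ to $\mu-2y_I$.

Fix the algorithm's seed, and suppose it calls exactly the indices in $I$ on the instance $U$. Its run on $UP_I$ is then identical. The two gradients at its output differ by $2Uy_I$, so their squared norms average at least $R_k$. The involution $U\mapsto UP_I$ preserves both Haar measure and the event that $I$ is the set called. Summing over $I$, with $R_n=0$, gives

$$\mathbb E\|\nabla f(\hat x)\|^2\ge\mathbb E R_{|I|}.$$

The function $k\mapsto R_k$ is decreasing, which proves the bound for a fixed budget. It is convex when $2L\Delta(n-1)\ge S$, and then Jensen's inequality handles an expected budget.

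**Upper bound.** Draw a uniform $B$-subset $I$ and set $v_0=w\nabla f_I(0)$, with $w$ as in Section 3.1. Its mean squared error is at most $(1-w)^2\,2L\Delta+w^2V_B=R_B$. From $x_0=0$, iterate

$$x_{t+1}=x_t-\frac{v_t}{2L},\qquad v_{t+1}=v_t+\nabla f_J(x_{t+1})-\nabla f_J(x_t),$$

using $M$ fresh independent indices in each batch $J$. The errors $e_t=v_t-\nabla f(x_t)$ have martingale increments, so

$$\mathbb E\|e_t\|^2\le R_B+\frac1{4M}\sum_{k<t}\mathbb E\|v_k\|^2. \tag{9}$$

Smoothness gives

$$\|\nabla f(x_t)\|^2+\tfrac12\|v_t\|^2\le4L\big(f(x_t)-f(x_{t+1})\big)+\|e_t\|^2 .$$

Sum over $t<M$ and use (9). The terms in $\|v_t\|^2$ are absorbed by the left side. A uniformly chosen iterate among $x_0,\dots,x_{M-1}$ thus has mean squared gradient at most $R_B+4L\Delta/M$. The cost is at most $B+2M^2$.

The rescaled estimator of [1] is $v_t=\nabla f_J(x_t)-\nabla f_J(0)+v_0$. With $|J|=M^2$, it also satisfies (9) for $t<M$, because $L^2\|x_t\|^2\le\frac t4\sum_{k<t}\|v_k\|^2$. This proves the claim at the end of Section 3.1.

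For the asymptotic statement, fix a small $\gamma>0$ and take $M=\lfloor\sqrt{\gamma Q/2}\rfloor$ and $B=Q-2M^2$. Then

$$\frac{R_B}{R_Q}\le\frac{V_B}{V_Q}=1+O(\gamma),\qquad \frac{L\Delta}{MR_Q}=\frac1{2M}+\frac{L\Delta}{MV_Q}\to0 .$$

Let $\gamma\to0$. ∎

### Proof of Theorem 3.3

**Lower bound for $p>0$.** Fix $\gamma\in(0,1)$ with $(1+\gamma)p<1$, and put $Q'=\lceil(1+\gamma)Q\rceil$. By Markov's inequality, an algorithm of expected cost at most $Q$ stops within $Q'$ calls with probability at least $\gamma/2$.

Apply Lemma B.1 with $Q'$ in place of $Q$. If $\mu^2>2L\Delta$, scale all three lists down until $\mu^2=2L\Delta$. Scaling preserves the property stated in the lemma.

A permuted list $(z_i)$ defines the components $f_i(x)=\frac L2x^2+z_ix$. Their sum belongs to $\mathcal F$, and each call reveals one entry. For $Z_\pm$, the gradient at the output is $L\hat x\pm\mu$. By the lemma, some fixed instance has $|\nabla f(\hat x)|^2\ge\mu^2$ with probability greater than $\delta$. So no accuracy below $\mu^2$ is achievable.

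Take the supremum over $u$, and let $\gamma\to0$ using the continuity of $c$. The bound follows because $4c(p)/n\sim2\kappa(p)/Q$.

**Lower bound for $p=0$.** Fix $p_0\in(0,p^*)$ and apply Lemma B.1 to lists of length $n_0=\lceil Q'/p_0\rceil$. Repeat each entry of the permuted list $\lfloor n/n_0\rfloor$ times and pad with zeros to length $n$.

Mean squares do not increase, means change by a factor $1-o(1)$, and each call reveals at most one entry of the short list. The preceding argument applies with

$$\frac{4c(p_0)S\ell}{n_0}\sim\frac{2(1-p_0)S\ell}{Q'} .$$

Let $\gamma$ and $p_0$ tend to zero.

**Upper bound.** Fix $\gamma$ and run Algorithm 1. If it returns in step 1, its squared gradient is at most $2L\Delta=\min\{2L\Delta,r^2\}$. Assume from now on that $r^2<2L\Delta$.

*The snapshot.* By Lemma A.3, $\|m-\nabla f(0)\|^2\le\gamma S$ except with probability $\delta/8$. On that event, $\frac1n\sum_i\|z_i-m\|^2\le S'$. By Bernstein's inequality, $|I|>(1-\gamma)Q$ has probability at most $e^{-\gamma^2Q/2}$, which is eventually below $\delta/4$. By Theorem 3.2, except with a further probability $\delta/4$, the error $e=v_0-\nabla f(0)$ satisfies $\|e\|\le r$. Condition on these events.

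*The descent.* Put $\zeta=\gamma r$ and

$$H(x)=f(x)+\langle e,x\rangle+\tfrac\nu2\|x\|^2 .$$

Since $\nu\le2\gamma L\le L$, this function is $2L$-smooth. Also $\nabla H(0)=v_0$, and

$$H(0)-\inf H\le\Delta+\frac{r^2}{2\nu}\le\frac\Delta\gamma .$$

The error $v_t-\nabla H(x_t)$ is a sum of at most $Mb$ martingale increments, one for each sampled index. Steps have length $\zeta/(2L)$, so each increment has norm at most $\zeta/b$. By Lemma A.1, all these errors have norm at most $\zeta$, except with probability $2e^{-b/(2M)}\le\delta/4$.

On this event, a step taken with $\|v_t\|>2\zeta$ decreases $H$ by at least

$$\frac\zeta{2L}\big(\|v_t\|-\zeta\big)-L\Big(\frac\zeta{2L}\Big)^2>\frac{\zeta^2}{4L}.$$

Taking $M$ such steps would decrease $H$ by more than $\Delta/\gamma$. The algorithm therefore returns in step 5, at a point $x$ with $H(x)\le H(0)$ and $\|\nabla H(x)\|\le3\zeta$.

*The output.* The inequality $H(x)\le H(0)$ implies $\langle e,x\rangle+\frac\nu2\|x\|^2\le\Delta$. Hence

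$$\|e+\nu x\|^2=\|e\|^2+2\nu\Big(\langle e,x\rangle+\frac\nu2\|x\|^2\Big)\le(1+2\gamma)r^2 .$$

It follows that $\|\nabla f(x)\|\le\|\nabla H(x)\|+\|e+\nu x\|\le(1+4\gamma)r$. The total failure probability is less than $\delta$.

*The cost.* Steps 2 and 3 use at most $O_\gamma(\ell)+(1-\gamma)Q$ calls. We have

$$r^2=\frac{1+\gamma}{1-2\gamma}\cdot\frac{2\kappa(p')S\ell'}{Q},$$

and $\kappa(p')$ has a positive limit. Step 5 therefore uses at most

$$2Mb=O_\gamma\Big(\ell+\frac{(L\Delta Q/S)^2}{\ell}\Big)=o(Q)$$

calls. The total is eventually at most $Q$.

Thus $\mathcal E_\delta(Q)\le(1+4\gamma)^2\min\{2L\Delta,r^2\}$. Let $\gamma\to0$, using the continuity of $\kappa$ on $[0,1)$. ∎

### Proof of Corollary 3.6

By Theorem 3.4, $c$ decreases continuously from $\infty$ to $0$, so $p_a$ exists and is unique. Theorem 3.3 shows that $\lfloor pn\rfloor$ calls are eventually insufficient for every $p<p_a$ and sufficient for every $p>p_a$.

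The two cases follow from Theorem 3.4. We have $4c(p)=2q/p$ for $p\le p^*$ and $4c(p)>2q/p$ otherwise, with $4c(p^*)=2/\sqrt3$. We also have $4c(p)\ge1/\log(1/q)$, with asymptotic equality as $p\to1$. ∎

### Proof of Corollary 4.1

All our hard instances are $L$-strongly convex, so both lower bounds apply.

For the upper bounds, write $f^*=\inf f$. A step $x^+=x-g/L$ satisfies

$$f(x^+)-f^*\le\Big(1-\frac\omega L\Big)\big(f(x)-f^*\big)+\frac{\|g-\nabla f(x)\|^2}{2L}.$$

After $k=\lceil(L/\omega)\log N\rceil$ steps with squared gradient errors at most $SN^{-3/4}$, the gap is therefore at most

$$\Delta'=\frac\Delta N+\frac{SN^{-3/4}}{2\omega}.$$

For high confidence, take $N=Q/\ell$ and compute each $g$ by Lemma A.3 with failure probability $\delta/(2k)$. This costs $O(kN^{3/4}(\ell+\log k))=o(Q)$ calls. Since $L\Delta'=o(S\sqrt{\ell/Q})$, Theorem 3.3 applies from the new starting point, with the remaining budget and failure probability $\delta/2$.

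For mean square, take $N=Q$ and let each $g$ average $\lceil N^{3/4}\rceil$ independent samples. The cost is $o(Q)$, and the expected gap is at most $\Delta'$. The upper-bound proof of Theorem 3.1 with $w=1$ then gives accuracy $V_B+4L\Delta'/M$. Taking $M=\lceil Q^{1/3}\rceil$ and $B=Q-o(Q)$ makes this $(1+o(1))(1-p)S/Q$. ∎
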